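# Instance-Based Learning at the Optimal Rate Under Every Atomless Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aha, Kibler, and Albert (1991) proved that the nearest neighbor algorithm IB1 learns planar concepts of bounded boundary length from polynomially many instances, provided that the instances have a bounded density. We remove this proviso. For every dimension $d\ge 2$, every distribution without atoms, every boundary size, and every sample size, the worst-case expected error of IB1 is within a factor $c^d$ of that of the best learner, even one that is given the distribution. Here $c$ is an absolute constant, and we show that a factor exponential in $d$ is necessary. For an arbitrary family of distributions, atoms included, IB1 learns these concepts polynomially if and only if some learner does, and we give the geometric condition under which this happens. Heavy atoms can slow IB1 down. A small change in its treatment of repeated instances makes it optimal, up to the same kind of factor, under all distributions.

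**Keywords.** Instance-based learning, nearest neighbor rule, learning theory, fixed-distribution learning, concept boundaries

## 1. Introduction

Guarantees for a learning algorithm usually rest on two assumptions, one about the target concept and one about the distribution of instances. The main theorem of Aha, Kibler, and Albert (1991, Theorem 2) has this form. If a concept in the unit square has boundary length below $L$ and the instances have density at most $B$, then their IB1 algorithm attains error $\epsilon$ with confidence $1-\delta$. Their proof requires $O(L^2B^2\epsilon^{-3}\ln(LB/\epsilon\delta))$ instances.

Some restriction on the distribution is unavoidable, since this concept class has infinite VC dimension. However, a density bound is not the natural restriction. It excludes densities with singularities and distributions on fractals. It also treats all densities with the same maximum as equally hard. Even the best possible bound in terms of $B$ would leave open whether, for the distribution at hand, another algorithm learns much faster than IB1.

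In this article, we prove that for distributions without atoms no algorithm does. We compare IB1 with the best learner for each distribution separately, at the same sample size and the same boundary size. Their worst-case expected errors differ by a factor that depends only on the dimension. The analysis also replaces the density hypothesis of Aha et al. with a condition that is necessary and sufficient.

### 1.1. History and related work

The asymptotic study of the nearest neighbor rule goes back to Cover and Hart (1967) and Stone (1977). Albert and Aha (1991) extended the covering argument of Aha et al. to several neighbors. Most later rates assume that the conditional class probability is smooth (Kulkarni & Posner, 1995; Gadat, Klein, & Marteau, 2016), which fails where two noise-free classes touch. Dasgupta and So (2024) studied noise-free concepts with dependent instances that are dominated by a reference measure.

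Two lines of work are closest to ours. First, Heveling and Reitzner (2009) and Reitzner, Spodarev, and Zaporozhets (2012) considered a homogeneous Poisson sample of intensity $n$. They showed that the misclassified volume is asymptotic to a constant times $Ln^{-1/d}$, for a fixed convex set and a fixed set of perimeter $L$, respectively. These results are exact, but they concern uniform sampling.

Second, Chaudhuri and Dasgupta (2014) gave finite-sample bounds for arbitrary distributions. For noise-free labels, their bound charges every point whose ball of probability about $\ln(1/\delta)/n$ gives positive probability to both classes. Boundary size does not control this quantity. A concept made of many tiny, well-scattered balls can have an arbitrarily small boundary and still cause every point to be charged.

Learning under a known distribution was studied by Benedek and Itai (1991). Ben-David, Lu, and Pál (2008) conjectured that knowing the distribution saves only a constant factor in sample size. In general it can save more (Golovnev, Pál, & Szörényi, 2019), and for classes of infinite VC dimension it can decide whether learning is possible (Dudley, Kulkarni, Richardson, & Zeitouni, 1994). We know of no earlier result showing that, for concepts of bounded boundary size, one algorithm competes with the informed learner under every distribution.

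Several of our tools are borrowed:

- Lemma 1 uses the stopping radius from the standard proof of the boxing inequality (Gustin, 1960). That inequality also underlies the trace theorem of Meyers and Ziemer (1977), which relates perimeter to singular measures.
- Lemma 2 is a variant of Stone's (1977) cone lemma (see also Miller, Teng, Thurston, & Vavasis, 1997).
- The term *local set* comes from Brighton and Mellish (2002).
- Zhivotovskiy (2017) bounded moments of the error of stable compression schemes by leaving out several instances.
- Our lower bound uses random labels in the manner of Ehrenfeucht, Haussler, Kearns, and Valiant (1989).

The main new steps are a deterministic count of the instances with small local sets (Lemma 3) and a choice of scale that matches this count to the lower bound under any distribution (Lemma 4).

### 1.2. Outline of this article

We address three questions:

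1. How does IB1 compare with the best learner for a given distribution?
2. For which families of distributions does IB1 learn polynomially?
3. Is there an instance-based algorithm that is optimal under all distributions?

Section 2 answers the first two and Section 3 answers the third. Section 4 discusses limitations and shows that the dependence on dimension must be exponential.

## 2. Instance-based learning under arbitrary distributions

This section describes the learning task and the algorithm. It then proves the lemmas that we need and derives the main theorems from them.

### 2.1. Learning task

The instance space is $\mathbb R^d$ with $d\ge2$. We write $D(x,r)$ for the open ball of radius $r$ about $x$ and $\omega_d$ for the volume of the unit ball. The *area* of a ball of radius $r$ is its surface area $a(r)=d\omega_dr^{d-1}$. We write $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure, which is length when $d=2$.

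A *concept* is a bounded Borel set $C$. Its points are positive and all other points are negative. Let $\theta(x,r)$ be the fraction of the volume of $D(x,r)$ whose class differs from that of $x$.

**Definition.** The *boundary* $\operatorname{bd}C$ is the set of points $x$ for which $\theta(x,r)$ does not tend to $0$ as $r\to0$. For $L>0$, the class $\mathcal C_L$ consists of the concepts with $\mathcal H(\operatorname{bd}C)\le L$.

This boundary is contained in the topological boundary, so $\mathcal C_L$ contains the class studied by Aha et al.[1]

A learner receives $n\ge1$ independent instances from a Borel probability distribution $\mu$, together with their classes. The *error* of its hypothesis is the $\mu$-probability of the misclassified points. An *atom* is a point of positive probability. We write $W_m$ for the set of atoms of probability greater than $m$, so that $|W_m|\le 1/m$.

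The letter $K$ denotes a number that depends only on $d$ and is at most $c^d$ for an absolute constant $c$. Its value may differ between statements. The numbers $K_0,\dots,K_3$ are fixed and satisfy the same kind of bound.

### 2.2. Performance measures

**Definition.** The *risk* of a learner is the supremum of its expected error over $C\in\mathcal C_L$. The *optimal risk* $R^*_n(\mu,L)$ is the infimum of the risks of all learners. These learners may be randomized, may output any hypothesis, and may depend on $\mu$ and $L$.

**Definition.** A learner *polynomially learns* $\mathcal C_L$ with respect to a family $P$ of distributions if there is a polynomial $p$ with the following property. For all $0<\epsilon,\delta<1$, $\mu\in P$, $C\in\mathcal C_L$, and $n>p(1/\epsilon,1/\delta)$, its error is below $\epsilon$ with probability at least $1-\delta$.[2]

### 2.3. The IB1 algorithm

IB1 stores all training instances and assigns to each query the class of a nearest stored instance in Euclidean distance.[3] Ties can have positive probability under singular distributions. We therefore define

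$$\operatorname{err}=\mu\{x:\text{some nearest training instance to }x\text{ differs from }x\text{ in class}\}.$$

This bounds the error under every rule for breaking ties. We write $R_n(\mu,L)$ for the supremum of $\mathbb E\operatorname{err}$ over $C\in\mathcal C_L$.

### 2.4. Analysis of the IB1 algorithm

Aha et al. show that the training set is a net for most of the instance space, so that errors are confined to a ribbon around the boundary. We use a thinner ribbon and no net. We show that in *any* finite set of instances, the number of leave-one-out mistakes is controlled by the number of instances in the ribbon and by the boundary size. We then choose the width of the ribbon to suit the distribution.

We use the following standard facts.

* A closed ball of radius $R$ can be covered by at most $(1+2R/r)^d$ open balls of radius $r$.
* A family of balls with bounded radii has a countable disjoint subfamily whose fivefold enlargements cover the whole family (Vitali's lemma).
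* The surface area of a convex subset of a ball is at most the area of the ball.
* Suppose that the points where a set has density neither $0$ nor $1$ have finite $\mathcal H$-measure. Then the set has finite perimeter, and its perimeter measure is $\mathcal H$ restricted to those points (Evans & Gariepy, 1992, Sections 5.7, 5.8, and 5.11).
* A function $f\in W^{1,1}(\Omega)$ with mean zero on a bounded convex domain $\Omega$ satisfies $\int_\Omega|f|\le\frac12\operatorname{diam}(\Omega)\int_\Omega|\nabla f|$ (Acosta & Durán, 2004). This extends to functions of bounded variation by smooth approximation.

Apply the last two facts to the indicator of $C\in\mathcal C_L$, minus its mean, on $D(x,r)$. With $\theta=\theta(x,r)$, they give $2\theta(1-\theta)\omega_dr^d\le r\,\mathcal H(\operatorname{bd}C\cap D(x,r))$. Equivalently,

$$\mathcal H(\operatorname{bd}C\cap D(x,r))\ \ge\ \frac{2\theta(1-\theta)}{d}\,a(r).\tag{1}$$

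#### 2.4.1. Counting lemma

Fix $C\in\mathcal C_L$. Put $\eta=2^{-d-1}$ and $K_0=d/\eta$.

**Definition.** The *depth* $\rho(x)$ is $0$ if $x\in\operatorname{bd}C$. Otherwise it is $\inf\{r>0:\theta(x,r)\ge\eta\}$, with $\inf\emptyset=\infty$. For $s>0$, the *$s$-ribbon* of $C$ is $A_s=\{x:\rho(x)\le s\}$.

Unlike distance to the boundary, depth ignores specks of the other class that are small compared with their distance from $x$. Since $\theta$ is Borel in $x$ and continuous in $r$, the ribbon is a Borel set. Off the boundary the depth is positive, and $\theta(x,\rho(x))=\eta$ whenever $0<\rho(x)<\infty$.

**Lemma 1.**

*(a) If $x$ and $y$ differ in class, then $\min\{\rho(x),\rho(y)\}\le|x-y|$.*

*(b) If $0<\rho(z_i)<\infty$ and the balls $D(z_i,\rho(z_i))$ are disjoint, then $\sum_i a(\rho(z_i))\le K_0L$.*

*(c) The ribbon $A_s$ is covered by countably many balls of radius at most $5s$ and total area at most $5^dK_0L$.*

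**Proof.** (a) Let $r=|x-y|$. The ball of radius $r/2$ about the midpoint lies in both $D(x,r)$ and $D(y,r)$. Each of its points differs in class from $x$ or from $y$. Hence $\theta(x,r)+\theta(y,r)\ge2^{-d}=2\eta$, and one of the two terms is at least $\eta$.

(b) By (1), the part of the boundary in the $i$th ball has measure at least $(\eta/d)\,a(\rho(z_i))$. Sum over the disjoint balls.

(c) Apply Vitali's lemma to the balls $D(x,\rho(x))$ with $0<\rho(x)\le s$. By (b), these points are covered by balls of radius at most $5s$ and total area at most $5^{d-1}K_0L$.

By the definition of $\mathcal H$, the boundary is covered by sets of diameters $h_i\le s$ with $\sum_i\omega_{d-1}(h_i/2)^{d-1}<2L$. Since $\omega_d\le2\omega_{d-1}$, we have $\sum_ia(h_i)<K_0L$. Enclose each set in an open ball of radius slightly greater than $h_i$, keeping the total area below $K_0L$. The two covers together prove (c). ∎

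The next lemma says that few nearly empty balls can reach the vicinity of one point. Lists of points may contain repetitions throughout. Put $K_1=33^d+9^d$.

**Lemma 2.** *Let $x_1,\dots,x_N,z\in\mathbb R^d$, let $t,j>0$, and let $I\subseteq\{1,\dots,N\}$. Suppose that each $i\in I$ has a radius $r_i\ge t$ such that $|x_i-z|\le r_i+4t$ and $D(x_i,r_i)$ contains $x_l$ for at most $j$ indices $l$. Then $|I|\le K_1j$.*

**Proof.** Cover the closed ball of radius $8t$ about $z$ with $33^d$ open balls of radius $t/2$. If one of these contains some $x_i$ with $i\in I$, then it lies inside $D(x_i,r_i)$. It therefore accounts for at most $j$ indices.

Cover the unit sphere with $9^d$ balls of radius $1/4$, and use them to group the remaining indices of $I$ by the direction of $x_i-z$. Within a group, let $x_i$ be farthest from $z$, at distance $R$. Any member $x_l$ of the group is at some distance $R'\in(8t,R]$ from $z$, so

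$$|x_i-x_l|\le(R-R')+R'/2<R-4t\le r_i .$$

Thus each group has at most $j$ members. ∎

**Definition.** Given a list $x_1,\dots,x_N$, let $r_i$ be the distance from $x_i$ to the nearest listed point of the other class, with $r_i=\infty$ if there is none. The *local set* of $i$ is $\Lambda_i=\{l:|x_l-x_i|<r_i\}$.

Equal points have the same class, so $r_i>0$ and $i\in\Lambda_i$. Put $K_2=2K_0K_1$.

**Lemma 3.** *Let $s>0$, and let $M$ equal $L/a(s)$ plus the number of distinct listed points in $A_s$. For every $j>0$, at most $K_2\,jM$ indices satisfy $r_i<\infty$ and $|\Lambda_i|\le j$.*

**Proof.** For each such $i$, apply Lemma 1(a) to $x_i$ and a nearest listed point of the other class. One of the two, which we call $z_i$, satisfies

$$\rho(z_i)\le r_i\quad\text{and}\quad|x_i-z_i|\le r_i .$$

First fix a listed point $z\in A_s$. Lemma 2, with $t$ the smallest of the radii, shows that at most $K_1j$ indices have $z_i=z$.

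Next fix $t\in\{s,2s,4s,\dots\}$ and consider the indices with $t<\rho(z_i)\le2t$. From their points $z_i$, choose a maximal subset $Z$ whose mutual distances are at least $4t$. The balls $D(z,\rho(z))$ for $z\in Z$ are disjoint, so Lemma 1(b) gives $|Z|\le K_0L/a(t)$. Each index under consideration has $r_i>t$ and satisfies $|x_i-z|\le r_i+4t$ for some $z\in Z$. By Lemma 2, there are at most $K_1jK_0L/a(t)$ such indices.

Since $d\ge2$, the sum of $1/a(t)$ over these values of $t$ is at most $2/a(s)$. Adding the counts proves the lemma. ∎

#### 2.4.2. Fragmentation lemmas

We now bring in the distribution. The following quantity measures how much probability can be cut into light pieces with a limited amount of boundary.

**Definition.** A finite family of Borel sets $E_1,\dots,E_q$ is an *$\langle L,m\rangle$-fragmentation* if $\mu(E_i)\le m$ for every $i$ and there are balls $D_i\supseteq E_i$ whose areas sum to at most $L$. A ball may be used several times, and its area is counted each time. The *fragmentable mass* $\Phi_\mu(L,m)$ is the supremum of $\mu(E_1\cup\dots\cup E_q)$ over these families.

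We omit the subscript when $\mu$ is clear. The function $\Phi$ is nondecreasing in both arguments, and

$$\Phi(tL,m)\le3^dt^2\,\Phi(L,m)\qquad\text{for }t\ge1.\tag{2}$$

To see this, take a $\langle tL,m\rangle$-fragmentation and put $\lambda=t^{1/(d-1)}$. Cover each $D_i$ with at most $(1+2\lambda)^d\le3^dt^2$ balls whose radius is smaller by the factor $\lambda$. For each $l$, the intersections of the sets $E_i$ with their $l$th small balls form an $\langle L,m\rangle$-fragmentation. Summing over $l$ gives (2).

The next lemma finds a single width at which both terms of $M$ are controlled by $\Phi$. Put $b=5^dK_0$ and $K_3=3^d(3b)^2$.

**Lemma 4.** *Let $m>0$ and $\varphi>\Phi(L,m)$, and define $s$ by $L/a(s)=K_3\varphi/m$. Then every $C\in\mathcal C_L$ satisfies $\mu(A_s\setminus W_m)\le K_3\varphi$.*

**Proof.** By Lemma 1(c), $A_s\setminus W_m$ is a countable disjoint union of Borel sets $F_i\subseteq D_i$. The balls $D_i$ have radius at most $5s$ and total area at most $bL$.

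Each $F_i$ can be split into finitely many Borel pieces of probability at most $m$. Indeed, first set aside its finitely many atoms of probability exactly $m$, each as one piece. Every point of $\mathbb R^d$ then has a neighborhood in which the remainder has probability below $m$, and finitely many of these neighborhoods cover the closure of $D_i$.

Call a piece *small* if its probability is at most $m/2$. By merging small pieces, we may assume that each $F_i$ has at most one.

Suppose that $\mu(A_s\setminus W_m)>K_3\varphi$. Enumerate all the pieces, and take the shortest initial segment whose probability exceeds $K_3\varphi$. Enclose each piece of this segment in its ball $D_i$. The last piece uses area at most $bL$. The small pieces together use area at most $bL$. The other pieces number at most $2K_3\varphi/m$, so they use area at most

$$\frac{2K_3\varphi}{m}\,a(5s)=2\cdot5^{d-1}L\le bL .$$

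The segment is thus a $\langle3bL,m\rangle$-fragmentation. By (2), $K_3\varphi<\Phi(3bL,m)\le K_3\Phi(L,m)$, which contradicts the choice of $\varphi$. ∎

The pieces of a fragmentation may have very large boundaries. For the lower bound, we replace them with simple sets.

**Lemma 5.** *For every $\langle L,m\rangle$-fragmentation $E_1,\dots,E_q$, there are disjoint sets $S_1,\dots,S_q$ such that every union of them belongs to $\mathcal C_L$, each has probability at most $2m$, and $\sum_i\mu(S_i)\ge\frac12\mu(\bigcup_iE_i)$.*

**Proof.** By Fubini's theorem, almost every unit vector $u$ satisfies

$$(\mu\times\mu)\{(x,y):x\ne y,\ u\cdot x=u\cdot y\}=0 .$$

Fix such a $u$. The restriction of $\mu$ to any hyperplane orthogonal to $u$ is then concentrated on at most one point. Outside $W_m$, each such hyperplane therefore has probability at most $m$.

We define convex sets $Q_i\subseteq D_i$ in order. Let $G_i=W_m\cup Q_1\cup\dots\cup Q_{i-1}$. If $\mu(D_i\setminus G_i)\le m$, put $Q_i=D_i$. Otherwise put $Q_i=D_i\cap\{x:u\cdot x\le\tau\}$, where $\tau$ is the least value for which $\mu(Q_i\setminus G_i)\ge m$. In both cases let $S_i=Q_i\setminus G_i$. These sets are disjoint, and the choice of $u$ gives $\mu(S_i)\le2m$.

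No $E_i$ meets $W_m$. In the first case, therefore, $E_i\subseteq S_1\cup\dots\cup S_i$. In the second case, $\mu(E_i)\le m\le\mu(S_i)$. It follows that $\mu(\bigcup_iE_i)\le2\sum_i\mu(S_i)$.

Finally, the topological boundary of any union of the $S_i$ lies in $W_m\cup\bigcup_i\partial Q_i$. The finite set $W_m$ has $\mathcal H$-measure zero, and $\mathcal H(\partial Q_i)$ is at most the area of $D_i$. Hence the union belongs to $\mathcal C_L$. ∎

**Lemma 6.** *For all $\mu$, $L$, and $n$, we have $R_n^*(\mu,L)\ge\frac18\Phi(L,\frac1{4n})$. Moreover, if some learner given $n$ instances has error at most $\epsilon$ with probability at least $7/8$ for every $C\in\mathcal C_L$, then $\Phi(L,\frac1{4n})\le16\epsilon$.*

**Proof.** Let $m=1/(4n)$. Take a fragmentation of positive probability (if there is none, the claims are trivial) and the sets $S_i$ of Lemma 5. Put $V=\sum_i\mu(S_i)$. Form the target by including each $S_i$ according to an independent fair coin. Let $Z\le V$ be the probability of the misclassified part of $\bigcup_iS_i$.

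The training set misses $S_i$ with probability at least $1-2mn=1/2$. In that event, the $i$th coin is independent of the hypothesis. Hence $\mathbb EZ\ge V/4$. Since $Z\le V$, this also gives $\Pr(Z>V/8)\ge1/7$.

The first inequality shows that every learner has risk at least $V/4$. The second shows that a learner with the stated guarantee exists only if $V\le8\epsilon$. Taking the supremum over fragmentations proves both claims. ∎

#### 2.4.3. Optimality theorems for the IB1 algorithm

Our first theorem concerns a fixed concept. To obtain high confidence, we leave out $k$ instances at once. If all of them are misclassified, they form a union of local sets, and the counting lemma implies that there are few such unions.

**Theorem 1.** *Let $\mu$ be any distribution, let $C\in\mathcal C_L$ and $s>0$, and let $W$ be a finite set. Put*

$$U=\mu(A_s\setminus W)+\frac{|W|+L/a(s)}{n}.$$

*After $n$ training instances, IB1 satisfies $\mathbb E\operatorname{err}\le KU$. For $0<\delta<1$, with probability at least $1-\delta$,*

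$$\operatorname{err}\le K\Big(U+\frac{\ln(e/\delta)}n\Big).$$

**Proof.** Let $k\ge1$ be an integer, and draw $N=n+k$ independent instances $x_1,\dots,x_N$. Call a set $T$ of $k$ indices *bad* if, for each $i\in T$, some nearest neighbor of $x_i$ among $(x_l)_{l\notin T}$ differs from $x_i$ in class. By independence and symmetry,

$$\mathbb E[\operatorname{err}^k]=\binom Nk^{-1}\,\mathbb E[\text{number of bad sets}].\tag{3}$$

Let $J=\{i:r_i<\infty\}$. If $T$ is bad and $i\in T$, then $i\in J$, and no instance indexed outside $T$ is closer to $x_i$ than $r_i$. Thus $\Lambda_i\subseteq T$.

Let $Y$ be the number of indices with $x_i\in A_s\setminus W$. It is binomial with parameters $N$ and $p=\mu(A_s\setminus W)$. The quantity in Lemma 3 satisfies $M\le Y+|W|+L/a(s)$.

For $k=1$, Lemma 3 with $j=1$ shows that there are at most $K_2M$ bad sets. Then (3) gives $\mathbb E\operatorname{err}\le K_2U$.

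For general $k$, we encode a bad set $T$ by a subset $T'$. Repeatedly select an index of largest $r_i$ among the indices of $T$ that lie in no previously selected local set. When this stops,

$$T=\bigcup_{i\in T'}\Lambda_i,$$

so $T'$ determines $T$. If $i$ is selected before $l$, then $|x_i-x_l|\ge r_i\ge r_l$. Each selected ball $D(x_i,r_i)$ therefore contains no other selected center. Lemma 2, applied to the list of selected centers with $j=1$, shows that no point lies in more than $K_1$ selected balls. Consequently,

$$|T'|\le k\quad\text{and}\quad\sum_{i\in T'}|\Lambda_i|\le K_1k .$$

For any $0<\lambda\le1$, the number of bad sets is thus at most

$$\sum_{T'\subseteq J}\lambda^{|T'|-k}\exp\Big(k-\sum_{i\in T'}\frac{|\Lambda_i|}{K_1}\Big)=\Big(\frac e\lambda\Big)^k\prod_{i\in J}\big(1+\lambda e^{-|\Lambda_i|/K_1}\big)\le\Big(\frac e\lambda\Big)^ke^{\lambda G},$$

where, by Lemma 3,

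$$G=\sum_{i\in J}e^{-|\Lambda_i|/K_1}=\int_0^\infty e^{-t}\,\big|\{i\in J:|\Lambda_i|\le K_1t\}\big|\,dt\le K_1K_2M .$$

With $\lambda=k/(k+G)$, there are at most $(e^2(k+G)/k)^k$ bad sets. Since $\binom Nk\ge(N/k)^k$, equation (3) yields

$$\|\operatorname{err}\|_k\le\frac{e^2}{N}\big(k+K_1K_2\|M\|_k\big),$$

where $\|X\|_k=(\mathbb E|X|^k)^{1/k}$.

To bound $\|Y\|_k$, expand $\mathbb EY^k$ as a sum over sequences of $k$ indices. At each position, a new index has at most $N$ choices and contributes a factor $p$. A repeated index has fewer than $k$ choices and contributes a factor $1$. Hence $\|Y\|_k\le Np+k$, and

$$\|\operatorname{err}\|_k\le2e^2K_1K_2\,(U+k/n).$$

By Markov's inequality, $\operatorname{err}$ exceeds $e$ times this bound with probability at most $e^{-k}$. Taking $k=\lceil\ln(1/\delta)\rceil$ completes the proof. ∎

We can now state the main theorem. Part (a) is an error bound for the whole class. Parts (b) and (c) compare IB1 with every other learner.

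**Theorem 2.** *Let $\mu$ be any distribution on $\mathbb R^d$, let $L>0$, and let $0<\epsilon,\delta<1$.*

*(a) Let $m>0$, $n\ge1/(4m)$, and $C\in\mathcal C_L$. Then IB1 satisfies $\mathbb E\operatorname{err}\le K(\Phi(L,m)+|W_m|/n)$, and with probability at least $1-\delta$,*

$$\operatorname{err}\le K\Big(\Phi(L,m)+\frac{|W_m|+\ln(e/\delta)}{n}\Big).$$

*(b) If no atom of $\mu$ has probability greater than $1/(4n)$, then*

$$\tfrac18\,\Phi\big(L,\tfrac1{4n}\big)\ \le\ R_n^*(\mu,L)\ \le\ R_n(\mu,L)\ \le\ K\,\Phi\big(L,\tfrac1{4n}\big).$$

*In particular, if $\mu$ has no atoms, then $R_n(\mu,L)\le8K\,R^*_n(\mu,L)$ for all $n$ and $L$.*

*(c) Suppose that some learner given $n_0$ instances has error at most $\epsilon$ with probability at least $7/8$ for every $C\in\mathcal C_L$. Then, for every $C\in\mathcal C_L$, IB1 has error at most $K\epsilon$ with probability at least $1-\delta$ whenever*

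$$n\ge n_0+\frac{\ln(e/\delta)}\epsilon\ \text{ and }\mu\text{ has no atoms},\qquad\text{or}\qquad n\ge\frac{n_0+\ln(e/\delta)}\epsilon\ \text{ and }\mu\text{ is arbitrary}.$$

**Proof.** (a) Take $\varphi>\Phi(L,m)$ and the width $s$ of Lemma 4. Apply Theorem 1 with $W=W_m$. We have

$$U\le K_3\varphi+\frac{|W_m|}n+\frac{K_3\varphi}{mn}\le5K_3\varphi+\frac{|W_m|}n .$$

Now let $\varphi$ decrease to $\Phi(L,m)$.

(b) The first inequality is Lemma 6. The second holds because IB1 is a learner. The third is (a) with $m=1/(4n)$, for which $W_m$ is empty.

(c) Take $m=1/(4n_0)$. Lemma 6 gives $\Phi(L,m)\le16\epsilon$. In both cases $n\ge n_0$, so (a) applies. We have $|W_m|=0$ in the first case and $|W_m|\le4n_0$ in the second. In either case $(|W_m|+\ln(e/\delta))/n\le4\epsilon$. ∎

The next theorem gives the exact condition that replaces the density bound of Aha et al.

**Theorem 3.** *Let $P$ be any family of distributions on $\mathbb R^d$, and let $L>0$. The following are equivalent.*

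*(i) IB1 polynomially learns $\mathcal C_L$ with respect to $P$.*

*(ii) Some learner that is told $\mu$ polynomially learns $\mathcal C_L$ with respect to $P$.*

*(iii) There are $\alpha,\kappa>0$ such that $\Phi_\mu(1,m)\le\kappa m^\alpha$ for all $\mu\in P$ and all $m>0$.*

**Proof.** By (2) and monotonicity, condition (iii) is unchanged if $\Phi_\mu(1,m)$ is replaced by $\Phi_\mu(L,m)$. Clearly (i) implies (ii).

Assume (ii) and fix $\delta=1/8$. There are $g,h\ge1$ such that, for each $0<\epsilon<1$, some sample size $n_0\le g\epsilon^{-h}$ suffices for all $\mu\in P$. Lemma 6 gives $\Phi_\mu(L,\epsilon^h/(4g))\le16\epsilon$. Since also $\Phi_\mu\le1$, we obtain $\Phi_\mu(L,m)\le16(4gm)^{1/h}$ for all $m>0$. This is (iii).

Assume (iii), and let $K\ge1$ be the constant of Theorem 2(a). We can choose $m$, with $1/m$ bounded by a polynomial in $1/\epsilon$, so that $K\Phi_\mu(L,m)<\epsilon/2$ for all $\mu\in P$. Since $|W_m|\le1/m$, Theorem 2(a) gives error below $\epsilon$ with probability at least $1-\delta$ for every $n\ge2K(1/m+\ln(e/\delta))/\epsilon$. This is (i). ∎

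### 2.5. Consequences of the theorems

To find IB1's learning rate under an atomless distribution, it now suffices to estimate $\Phi$. In the following list, implied constants depend only on $d$ and the exponents unless stated otherwise.

1. **A density is not needed.** Suppose that $\mu(D(x,r))\le Br^\gamma$ for all balls, where $d-1<\gamma\le d$. Put $\beta=(d-1)/\gamma$. A piece inside a ball of radius $r$ has probability at most $\min\{m,Br^\gamma\}\le m^{1-\beta}B^\beta r^{d-1}$. Summing over the pieces gives
$$R_n(\mu,L)=O\big(LB^\beta n^{-(1-\beta)}\big).$$
The setting of Aha et al. falls under the case $\gamma=d=2$. There Theorem 2(a) needs $O(L^2B/\epsilon^2+\ln(e/\delta)/\epsilon)$ instances.

2. **This rate is exact for each regular distribution.** Suppose also that $\mu(D(x,r))\ge r^\gamma/B$ for all $x$ in the support and all $r\le1$. For small $m$, choose $r$ with $Br^\gamma=m$. A maximal $2r$-separated subset of the support has at least $2^{-\gamma}/m$ points, which exceeds $L/a(r)$ when $m$ is small. The balls of radius $r$ about $\lfloor L/a(r)\rfloor$ of these points are disjoint and have probabilities between $m/B^2$ and $m$. For fixed $\mu$ and $L$, both $R_n$ and $R_n^*$ therefore have order $n^{-(1-\beta)}$. On the Sierpiński triangle with its natural measure, the exponent is $1-\ln2/\ln3\approx0.37$.

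3. **Unbounded densities and supports are allowed.** Suppose that $\mu$ has a density $f$ with $\int f^p\le B$ for some $p>1$. The set where $f>\tau$ has probability at most $B\tau^{1-p}$. The estimate of item 1 applies off that set, so $\Phi(L,m)\le B\tau^{1-p}+O(L\tau^{1-1/d}m^{1/d})$. Taking $\tau$ of order $(B/\epsilon)^{1/(p-1)}$ shows that IB1 needs only
$$O\Big((L/\epsilon)^d(B/\epsilon)^{(d-1)/(p-1)}+\ln(e/\delta)/\epsilon\Big)$$
instances.

4. **Where IB1 fails, every learner fails.** For example, the uniform distribution on a unit segment in the plane has $\Phi(L,m)\ge\min\{1,L/\pi\}$ for every $m$, as one sees by placing small disks along the segment. No learner's risk tends to zero. Thus the requirement $\gamma>d-1$ in item 1 cannot be relaxed in the plane.

5. **Choosing the instances has limited value.** Suppose that a learner asks for the classes of $n_0$ adaptively chosen points, and that for every target it attains error at most $\epsilon$ with probability at least $7/8$. Use the random target of Lemma 6 with $m=\epsilon/n_0$. The sets $S_i$ that receive no query have total probability at least $V-2\epsilon$. Reversing all their coins leaves the hypothesis unchanged, so the error is at least $(V-2\epsilon)/2$ with probability at least $1/2$. Hence $V\le4\epsilon$ and $\Phi(L,\epsilon/n_0)\le8\epsilon$. The proof of Theorem 3 therefore remains valid when the learner in (ii) may ask membership queries.

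## 3. Tolerating repeated instances

Theorem 2(b) excludes heavy atoms. This section shows that IB1 needs this exclusion and describes a variant that does not.

### 3.1. IB1's behavior on a domain with atoms

Take $q$ points $w_1,\dots,w_q$ at mutual distances of at least $10$. Give each point probability $1/(2q)$, and spread a further $1/(2q)$ uniformly over each ball $D(w_i,1)$. Let the target be $\{w_1,\dots,w_q\}$, which belongs to every $\mathcal C_L$.

Let $n\ge q$. The queries $x$ with $0<|x-w_i|^d<q/n$ for some $i$ have total probability $q/(2n)$. For such a query, the ball $D(x,|x-w_i|)$ has probability at most $1/(2n)$, so it contains no training instance with probability at least $1/2$. Given this event, $w_i$ is a training instance with probability at least $1-e^{-1/2}>1/3$. The query is then misclassified. Thus

$$R_n(\mu,L)\ge\frac{q}{12n}.$$

Now consider the learner that memorizes its training instances and classifies all other points as negative. By the isoperimetric inequality, the volume of the concepts in $\mathcal C_L$ tends to zero uniformly as $L\to0$. This learner's risk is therefore at most $\frac12e^{-n/(2q)}$ plus a term that vanishes with $L$.

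For small $L$, it reaches expected error $\epsilon$ with $O(q\ln(1/\epsilon))$ instances. In contrast, IB1's risk exceeds $\epsilon$ throughout the range $q\le n<q/(12\epsilon)$. Up to a logarithm, this gap equals the extra factor $1/\epsilon$ that Theorem 2(c) allows for distributions with atoms.

### 3.2. Description and analysis of the IB1-S algorithm

In the example, IB1 generalizes from instances whose classes say nothing about their surroundings. Such instances reveal themselves by occurring more than once. Call an instance a *singleton* of a list if it occurs exactly once in that list. The IB1-S algorithm, given in Table 1, generalizes only from singletons. It has no parameters, and under an atomless distribution it agrees with IB1 almost surely.

*Table 1.* How IB1-S classifies a query $x$.

| Condition | Prediction |
|---|---|
| $x$ equals a training instance | the class of that instance |
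| otherwise, the training list has a singleton | the class of a nearest singleton |
| otherwise | negative |

**Theorem 4.** *For every distribution $\mu$ on $\mathbb R^d$, every $L>0$, and every $n\ge1$, the risk of IB1-S is at most $K\,R^*_n(\mu,L)$.*

**Proof.** Fix $C\in\mathcal C_L$. Let $m=1/(4n)$ and $\varphi>\Phi(L,m)$, and take $s$ from Lemma 4. Draw $n+1$ instances, and classify each one using the other $n$. As before, a tie counts as a mistake if any resolution of it is wrong. The expected error is at most the expected number of mistakes divided by $n+1$.

Only a singleton of the full list can be misclassified. When it is left out, the singletons of the training list are exactly the other singletons of the full list. Let $M$ equal $L/a(s)$ plus the number of singletons in $A_s$. We claim that there are at most $K_2M$ mistakes.

If there are at least two singletons, the claim follows from Lemma 3, applied to the list of singletons with $j=1$. If there is just one singleton $x$, a mistake requires $x\in C$. Since $C$ is bounded, $\rho(x)$ is then finite. Either $x\in A_s$, or Lemma 1(b) gives $L/a(s)\ge L/a(\rho(x))\ge1/K_0$. In both cases $K_2M\ge1$, which proves the claim.

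Put

$$\psi=\sum_{w\in W_m}\mu(\{w\})\big(1-\mu(\{w\})\big)^n .$$

The expected number of singletons in $W_m$ is $(n+1)\psi$. By Lemma 4, the expected error is therefore at most

$$K_2\Big(\mu(A_s\setminus W_m)+\psi+\frac{L}{(n+1)\,a(s)}\Big)\le K_2(5K_3\varphi+\psi).$$

Let $\varphi$ decrease to $\Phi(L,m)$, which is at most $8R_n^*(\mu,L)$ by Lemma 6.

It remains to bound $\psi$. Every subset of $W_m$ belongs to $\mathcal C_L$. If the target is a uniformly random subset of $W_m$, then any learner misclassifies each unseen point of $W_m$ with probability $1/2$. Hence $\psi\le2R_n^*(\mu,L)$. ∎

## 4. Discussion and summary

### 4.1. Limitations

We have not optimized the constants, but the ratio $R_n/R_n^*$ can be exponential in $d$, even for a bounded density. Let $d$ be large enough that $n=\lfloor\frac12(2/\sqrt3)^d\rfloor\ge2$. Let $\mu$ be uniform on $D(0,\tau)$ with probability $1/n$ and uniform on $D(0,1)$ otherwise, and put $L=a(\tau)$. By the isoperimetric inequality, the learner that always predicts negative has risk at most $1/n+\tau^d$.

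Now run IB1 with target $D(0,\tau)$. For $0<|x|<1$, the set $D(x,|x|)\cap D(0,1)$ lies in $D(x/|x|,1)\cap D(0,1)$, which lies in a ball of radius $\sqrt3/2$. It therefore occupies at most a fraction $1/(2n)$ of the unit ball. A negative query $x$ is misclassified if some training instance comes from the small component and none from the large component lies within distance $|x|+\tau$ of $x$. As $\tau\to0$, the lower limit of IB1's expected error is thus at least

$$\Big(1-\frac1n\Big)\Big(1-\frac1e\Big)\cdot\frac12>\frac17 .$$

For small $\tau$, we obtain $R_n/R^*_n\ge n/8$, which is exponential in $d$. This is an instance of the hub phenomenon in high dimensions (Radovanović, Nanopoulos, & Ivanović, 2010).

Our optimality statements fix the distribution but take the worst case over $\mathcal C_L$. They do not say that IB1 is optimal for smaller classes such as half-spaces. We also assume independent, noise-free instances, and we do not address storage reduction.

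### 4.2. Advantages

Neither algorithm needs to know $\mu$ or $L$. The width $s$ appears only in the analysis, so one hypothesis meets the bound for all boundary sizes at once. The competing learners know $\mu$ exactly. It follows that, for this class, unlabeled instances cannot improve on the risk of IB1-S by more than a factor depending on $d$. The same holds for any choice of similarity function or voting scheme.

### 4.3. Summary and future directions

Aha et al. showed that IB1 polynomially learns concepts of bounded boundary size under bounded densities. We showed that it does so under every family of distributions for which any learner does. Under each atomless distribution its risk is optimal at every sample size, up to a factor exponential in the dimension. IB1-S extends this guarantee to all distributions.

The best base of that exponential remains open. So does the question of whether a storage-reducing or noise-tolerant instance-based algorithm can be optimal for each distribution in the same sense.

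## Notes

1. The lower bounds in Theorems 2–4 use only finite sets and the sets of Lemma 5, which are built from finitely many balls, half-spaces, and points. These theorems therefore remain true if boundary size is defined by the topological boundary. When $\mu$ is supported in the unit square, the sets $Q_i$ may be intersected with the square, so the hard concepts lie in the square as well.
2. The definition in Aha et al. also asks that the hypothesis belong to the concept class. Their proof does not address this requirement, and we do not impose it.
3. As in the analysis of Aha et al., the scaling of the attributes is held fixed during training.
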